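\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\Ccal}{\mathcal{C}}
\newcommand*{\rvol}{\widehat{\operatorname{vol}}}
\newcommand*{\prna}{\texttt{partial-rna}}
\newcommand*{\finish}{\texttt{finish}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\E}{E}
\title{Round-and-Approx without a Knapsack Oracle\\
and its Application to 3D Bin-Packing with Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time algorithm that packs three-dimensional boxes into
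at most $1.985\opt+O(1)$ unit cubes, when the boxes may be rotated by $90^\circ$ about any axis.
The best previous asymptotic ratio for this problem was about $2.86$.
The algorithm uses a version of the Round-and-Approx framework that needs neither a
knapsack algorithm nor a solution to the full configuration LP.
The same framework gives asymptotic ratio $\ln d+O_g(1)$ for packing $g$-dimensional boxes
subject to $d$ weight constraints, for all constants $g\ge2$ and $d\ge1$.
Earlier, the coefficient of $\ln d$ was $2$ for rectangles and exponential in $g$ in general.
\end{abstract}

\section{Introduction}

In three-dimensional bin-packing, we have to pack a given set of boxes into as few unit
cubes as possible. It is a basic model of cargo loading, and improving its approximation
ratio is among the open problems in the survey \cite{survey}.
We study the version in which boxes can be turned by right angles.
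The best asymptotic ratio known for it is $T_\infty^2+\eps\approx2.86$, due to Sharma
\cite{harmonic-rot}, where $T_\infty\approx1.691$ is the harmonic constant.
For boxes that cannot be turned, Kar, Khan and Rau \cite{kkr} obtained
$3T_\infty/2+\eps\approx2.54$.

In two dimensions, much better ratios come from the \emph{Round-and-Approx} (R\&A) framework
\cite{rna,bk}. It samples bins from a solution to the configuration LP and hands the
remaining items to a suitable $\rho$-approximation algorithm, which yields ratio $1+\ln\rho$.
To solve the LP, one needs an algorithm for the associated knapsack problem.
Sharma \cite{covlp} showed that an $\alpha$-approximate knapsack algorithm solves the LP
within a factor $\alpha(1+\eps)$. The guarantee of R\&A then becomes
$\alpha(1+\ln(\rho/\alpha))$, which is an improvement only if $\alpha<\rho$.
In three dimensions, knapsack is APX-hard \cite{chlebik} and the known ratios for general
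profits exceed $4$ \cite{3dks}, so this route gives nothing.

We run R\&A on only a part of the input, chosen so that its configurations can be listed.
In three dimensions, this part consists of the boxes with no tiny side. The other,
\emph{thin}, boxes get no help from sampling, so we have to pay for them in full.
We can afford this because of a trade-off. A bin that is poorly filled by large boxes has room for
thin ones. Hence, whenever a dual solution makes thin boxes expensive,
it has to make the awkward large boxes cheap.

\subsection{Formal Statement of Our Results}

\paragraph{Preliminaries:}
\begin{itemize}
\item $I$ is the set of items, and $\opt$ is the least number of bins that can hold $I$.
\item A \emph{configuration} is a set of items that fits in one bin.
Subsets of configurations are configurations.
\item For a vector $w$ indexed by items, $w(S):=\sum_{i\in S}w_i$.
We use the same convention for the volume $\vol$ and other functions of items.
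\item For $x\in(0,1]$, let $\nu(x):=\lfloor1/x\rfloor$ and $G(x):=x\nu(x)$.
Note that $\max(1/2,1-x)<G(x)\le1$.
\item All packings are axis-parallel. Whether $O(1)$ given boxes fit in a bin can be decided
in polynomial time: try all allowed orientations and, for each pair of boxes,
all separating axes and both orders.
\end{itemize}

\begin{definition}
In \emph{3D bin-packing with rotations}, each item is a box with rational sides in $(0,1]$.
Each bin is a unit cube. An item may be placed in any of its six axis-parallel orientations,
and items in the same bin must have disjoint interiors.
\end{definition}

\begin{theorem}\label{thm:3d}
There is a deterministic polynomial-time algorithm for 3D bin-packing with rotations that
uses at most $1.985\opt+O(1)$ bins.
\end{theorem}

Our second result concerns $(g,d)$ bin-packing, the problem to which Khan, Sharma and
Sreenivas \cite{kss} applied the algorithm of \cite{covlp}. Here an item $i$ is a
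$g$-dimensional box with weights $v_1(i),\ldots,v_d(i)\in[0,1]$.
A configuration has to fit in the unit cube and have total weight at most $1$ in each of the
$d$ coordinates. Let $b_2:=3$, $b_3:=9$, and $b_g:=4^g+2^g$ for $g>3$.

\begin{theorem}\label{thm:gvbp}
Fix $g\ge2$, $d\ge1$ and $\eps>0$. With or without rotations, $(g,d)$ bin-packing has a
deterministic polynomial-time algorithm with asymptotic approximation ratio
\[ \ln(d+1)+4b_g+\ln(2b_g)+1+\eps. \]
\end{theorem}

\subsection{Partial Round-and-Approx}

Both theorems use an algorithm \prna{} for abstract bin-packing.
Its inputs are the following, where $K\ge1$ and $\Lambda\ge1$ are constants.
\begin{itemize}
\item A set $J\subseteq I$, and the list $\Ccal$ of all configurations contained in $J$.
\item A set $H\subseteq J$ of \emph{anchors}, such that no configuration has two anchors.
\item A set $W$ of at most $K$ non-negative rational vectors $w=(w_0,(w_i)_{i\in J})$,
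such that $w(C)\le\Lambda$ for all $w\in W$ and $C\in\Ccal$.
\item A subroutine \finish{} that, given any $S\subseteq J$, packs $S\cup(I\setminus J)$ into
at most $\max_{w\in W}(w_0+w(S))$ bins.
\end{itemize}

\begin{definition}
The \emph{cost} of $C\in\Ccal$ under a non-negative vector $w$ is
\[ \cost_w(C):=\min_t\left(t+(1-t)\,w(C\cap H)+e^{-t}\,w(C\setminus H)\right), \]
where $t$ ranges over $[0,1]$ if $C$ has an anchor, and over $[0,\infty)$ otherwise.
\end{definition}

\begin{theorem}\label{thm:prna}
Fix $K$, $\Lambda$ and $\eps\in(0,1]$. The algorithm \prna{} is deterministic, calls \finish{}
once, and otherwise runs in time polynomial in the size of its input.
For every partition of $J$ into configurations $C_1,\ldots,C_m$, it packs $I$ into at most
\[ (1+\eps)\max_{w\in\conv(W)}\Big(w_0+\sum_{j=1}^m\cost_w(C_j)\Big)+O(K\Lambda^2/\eps) \]
bins.
\end{theorem}

The order of the quantifiers matters here. The analysis may pick a different sampling rate
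$t$ for each optimal bin, and it may do so after seeing $w$.

\subsection{Organization of This Paper}

Section~\ref{sec:gvbp} derives Theorem~\ref{thm:gvbp}, as a short example of how
Theorem~\ref{thm:prna} is used. Section~\ref{sec:prior} discusses earlier work.
Theorem~\ref{thm:prna} is proved in Section~\ref{sec:prna}.
Section~\ref{sec:alg} gives the algorithm for three dimensions, and
Section~\ref{sec:analysis} analyzes it to prove Theorem~\ref{thm:3d}.
Section~\ref{sec:future} lists open questions.

\section{Bin-Packing with Weight Constraints}\label{sec:gvbp}

We use the following fact from \cite[Section 3]{kss}: a set of $g$-dimensional boxes with
sides at most $1$ and total volume at most $1$ can be packed into $b_g$ unit cubes in
polynomial time, without rotations.

Call an item \emph{light} if all of its weights are at most $1/(2d)$.

\begin{lemma}\label{lem:light}
The light items can be packed into $4b_g\opt$ bins in polynomial time.
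\end{lemma}
\begin{proof}
Let $R$ be a set of light items and $r\ge1$ an integer with $v_j(R)\le r/2$ for all $j$.
We claim that $R$ splits into $r$ groups that satisfy the weight constraints.
This is clear for $r=1$. For $r>1$, compute a vertex $x$ of
\[ \Big\{x\in[0,1]^R:\sum_{i\in R}x_iv_j(i)=v_j(R)/r\text{ for all }j\Big\}. \]
It has at most $d$ fractional entries, so its support weighs at most $1/2+d/(2d)=1$ in each
coordinate. The rest of $R$ weighs at most $(r-1)/2$, and the claim follows by induction.

For the set of all light items, the least valid $r$ is at most $2\opt$.
Next-Fit splits a group of volume $V$ into at most $2V+1$ parts of volume at most $1$.
This gives at most $4\opt$ parts in all, and each needs at most $b_g$ bins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gvbp}]
Let $J$ consist of the items that are not light, and let $H:=\emptyset$.
A configuration has at most $2d^2$ items of $J$, so $\Ccal$ can be listed in polynomial time.

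As in \cite{kss}, let $\spn(i):=\max(\vol(i),v_1(i),\ldots,v_d(i))$.
The subroutine \finish{} packs the light items by Lemma~\ref{lem:light}, into $N_0$ bins, say.
It then splits $S$ by Next-Fit into at most $2\spn(S)+1$ parts of span at most $1$,
and uses $b_g$ bins for each part. So we can take $W:=\{w\}$, where
$w_0:=N_0+b_g$ and $w_i:=2b_g\spn(i)$.

Every configuration has $w(C)\le\Lambda:=2b_g(d+1)$. Choosing $t=\ln\Lambda$ gives
$\cost_w(C)\le1+\ln\Lambda$. Now apply Theorem~\ref{thm:prna}, with a sufficiently small
accuracy parameter, to the partition of $J$ given by an optimal packing.
\end{proof}

\section{Comparison with Prior Work}\label{sec:prior}

\subsection{Round-and-Approx}

R\&A is due to Bansal, Caprara and Sviridenko \cite{rna}, who also derandomized it.
Our assumption on \finish{} is a form of their \emph{subset-obliviousness}.
Bansal and Khan \cite{bk} showed that algorithms which round items to $O(1)$ types fit into the
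framework, and our \finish{} in Section~\ref{sec:alg} is of this kind.
Bansal, Eli\'a\v{s} and Khan \cite{bek} used dependent rounding to avoid losses on the largest
items; anchors are a simple case of their idea.
These algorithms start from a near-optimal solution to the configuration LP.
We minimize the predicted total number of bins over the listed configurations instead.

For $(2,d)$ bin-packing, \cite{kss} combines a $(2+\eps)$-approximate knapsack algorithm
with \cite{covlp} and obtains ratio $2(1+\ln((d+4)/2))+\eps$.
For general $g$, it obtains $b_g(1+\ln(d+1)+\eps)$.
Theorem~\ref{thm:gvbp} improves these bounds when $d$ is large, though not when $d$ is small.
Its leading term equals that of the algorithms for vector packing without any geometry
\cite{rna,bek}, a problem that is NP-hard to approximate within $\Omega(\log d)$ \cite{sandeep}.

\subsection{Three-Dimensional Packing}

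Epstein and van Stee \cite{evs} obtained asymptotic ratio $4.5$ for 3D bin-packing with rotations.
Caprara \cite{caprara} obtained $T_\infty^2+\eps$ without rotations, and Sharma
\cite{harmonic-rot} extended this ratio to rotations. Unlike ours, Sharma's algorithm also
handles non-cubical bins and restricted sets of orientations.
Kar, Khan and Rau \cite{kkr} reached $3T_\infty/2+\eps$ by combining harmonic rounding of the
heights with techniques of Jansen and Pr\"adel. Lemma~\ref{lem:rho} is a dual form of their
idea, for boxes with no tiny side. It rests on two known results.

\begin{theorem}[Lee and Lee \cite{leelee}]\label{thm:harmonic}
If $x_1,\ldots,x_r>0$ and $\sum_ix_i\le1$, then $\sum_i1/\nu(x_i)\le T_\infty<1.69104$.
\end{theorem}

\begin{theorem}[Jansen and Pr\"adel \cite{jp}; see also \cite{bk}]\label{thm:jp}
Let $\delta>0$ be sufficiently small, with $1/\delta$ a multiple of $24$.
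Suppose some rectangles, all with both sides at least $\delta$, fit in $m$ unit squares.
Then their sides can be rounded up so that they fit in $(3/2+5\delta)m+O(1)$ unit squares,
in each of which either all widths or all heights are multiples of $\delta^2/2$.
\end{theorem}

If there are no thin boxes, Lemma~\ref{lem:rho} and ordinary R\&A already give a ratio
of about $1.931$. The rest of Section~\ref{sec:analysis} shows that arbitrary thin boxes
add less than $0.055$ to this.

\section{Algorithm \prna}\label{sec:prna}

Let $\eps':=\eps/3$ and $T:=\max(1,\lceil\ln\Lambda\rceil)$. The minimum that defines
$\cost_w(C)$ is attained in $[0,T]$ for all $w\in\conv(W)$.
Fix a function $\phi$ that is the maximum of $O(1)$ rational affine functions and satisfies
\[ \phi(z)\ge e^{-z}\text{ for }z\ge0,\qquad\phi(z)\le(1+\eps')e^{-z}\text{ for }z\in[0,T]. \]
To get $\phi$, interpolate $e^{-z}$ at closely spaced points of $[0,T]$, continue by a
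constant, and round the coefficients up slightly.

For $x\in[0,T]^\Ccal$, let $z_i:=\sum_{C\ni i}x_C$ and $\|x\|:=\sum_Cx_C$.
Let $P$ be the polytope of those $x$ that have $z_i\le1$ for all $i\in H$. Define
\[ F(x,w):=\|x\|+w_0+\sum_{i\in H}w_i(1-z_i)+\sum_{i\in J\setminus H}w_i\phi(z_i). \]
Algorithm~\ref{algo:prna} is the randomized form of \prna. We derandomize it in the proof of
Theorem~\ref{thm:prna}.

\begin{algorithm}[ht]
\caption{\prna{} (randomized form)}\label{algo:prna}
\begin{algorithmic}[1]
\State By linear programming, find $x\in P$ that minimizes $\max_{w\in W}F(x,w)$.
\For{each anchor $i$, independently}
\State Select at most one configuration containing $i$, where $C$ has probability $x_C$.
\EndFor
\For{each $C\in\Ccal$ without an anchor, independently}
\State Select $C$ with probability $\min(1,x_C)$.
\EndFor
\State Open a bin for each selected configuration, and discard duplicate items.
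\State Call \finish{} on the set $S$ of items of $J$ that are still unpacked.
\end{algorithmic}
\end{algorithm}

Let $F^*$ be the minimum value found in the first line.

\begin{lemma}\label{lem:minimax}
For every partition of $J$ into configurations $C_1,\ldots,C_m$,
\[ F^*\le(1+\eps')\max_{w\in\conv(W)}\Big(w_0+\sum_j\cost_w(C_j)\Big). \]
\end{lemma}
\begin{proof}
$F$ is continuous, convex in $x$ and affine in $w$. By the minimax theorem,
\[ F^*=\max_{w\in\conv(W)}\min_{x\in P}F(x,w). \]
Given $w$, set $x_{C_j}$ to a value $t\in[0,T]$ that attains $\cost_w(C_j)$, for each
non-empty $C_j$. Set all other entries to $0$. Then $x\in P$, and $z_i=x_{C_j}$ for
$i\in C_j$. The upper bound on $\phi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prna}]
Call each iteration of the two loops a \emph{trial}. Let $N$ be the number of selected
configurations, so $\E[N]\le\|x\|$. An anchor $i$ lies in $S$ with probability $1-z_i$.
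Any other $i\in J$ lies in $S$ with probability at most $e^{-z_i}$, because the trials are
independent and $1-p\le e^{-p}$. Hence, for all $w\in W$,
\begin{equation}\label{eq:mean}
\|x\|+w_0+\E[w(S)]\le F^*.
\end{equation}
Let $D_w:=w(S)-\E[w(S)]$. Cancelling one trial changes $w(S)$ by at most $\Lambda$, and does
not change it if the trial selected nothing. The Efron--Stein inequality
\cite[Theorem 3.1]{blm} therefore gives $\E[D_w^2]\le\Lambda^2\|x\|$. Define
\[ \theta:=K\Lambda^2/\eps',\qquad\Psi:=N+\frac1{2\theta}\sum_{w\in W}D_w^2. \]
Then $\E[\Psi]\le(1+\eps')\|x\|$.

The probability that one or two given items lie in $S$ is a product over the trials, even after
some outcomes are fixed. So conditional expectations of $\Psi$ can be computed in polynomial
time. Fixing the trials one by one, we deterministically find outcomes with
$\Psi\le(1+\eps')\|x\|$.

Since $D_w\le\theta/2+D_w^2/(2\theta)$, inequality \eqref{eq:mean} bounds the number of bins by
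\[ N+\max_{w\in W}(w_0+w(S))\le\Psi+\theta/2+F^*-\|x\|\le(1+\eps')F^*+\theta/2. \]
Now use Lemma~\ref{lem:minimax} and $(1+\eps')^2\le1+\eps$.
\end{proof}

\section{The Algorithm for Three Dimensions}\label{sec:alg}

Fix a constant $\delta\le10^{-6}$ for which Theorem~\ref{thm:jp} holds.
An item is \emph{big} if all its sides are at least $\delta$, and \emph{thin} otherwise.
Let $J$ be the set of big items, and let $H$ be the set of items with all sides greater than $1/2$.
Two such items cannot share a bin.
A bin holds at most $\delta^{-3}$ big items, so $|J|\le\delta^{-3}\opt$ and $\Ccal$ can be
listed in polynomial time. It remains to construct \finish{} and $W$.

\subsection{Rounding the Items}

Let $\gamma:=\delta^2/(2\cdot(1/\delta)!)$. A \emph{grid value} is an integer multiple of
$\gamma$. In particular, $\delta^2/2$ is a grid value, and so is $1/k$ for each positive integer
$k\le1/\delta$. Let $\hat x$ be the least grid value that is at least $x$. For $x\in[\delta,1]$,
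\[ x\le\hat x\le(1+\delta)x\qquad\text{and}\qquad\nu(\hat x)=\nu(x). \]

\paragraph{Big items.}
The \emph{shape} of a big item $i$ with sides $a\ge b\ge c$ is $(\hat a,\hat b,\hat c)$,
and its \emph{rounded volume} is $\rvol(i):=\hat a\hat b\hat c$.

We apply linear grouping \cite{vl} three times to each shape. Suppose $N$ items have the
shape. For each $k\in\{1,2,3\}$, sort them in non-increasing order of their $k$th side,
and cut the list into groups of $\lceil\delta^4N\rceil$ items (the last group may be smaller).
The $k$th \emph{stand-in} of an item is the box obtained from its shape by replacing the $k$th
side with the smallest $k$th side in its group.
So a stand-in has two sides rounded up and one side rounded down.

Two items are in the same \emph{class} if they have the same shape and the same three groups.
There are $O(1)$ classes, and the items of a class have the same stand-ins.

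\paragraph{Thin items.}
A \emph{type} is a pair $(A,B)$ of grid values with $1/2<B\le A\le1$.
A \emph{slab} of type $(A,B)$ and thickness $r$ is an $A\times B\times r$ box.
A \emph{plate} is a slab of thickness less than $\delta$.

\begin{lemma}\label{lem:plates}
In polynomial time, the thin items can be packed into plates of total volume at most
$\vol(I\setminus J)/(1-2\delta)+O(1)$.
\end{lemma}
\begin{proof}
Orient each thin item, with sides $a\ge b\ge c$, so that $c<\delta$ is its height.
Put two items in the same family if they agree on which of $a,b$ are at least $\delta$,
and on the rounded values of those sides. There are $O(1)$ families.
Process each family in non-increasing order of height, putting a single layer of consecutive
items in each plate.
\begin{itemize}
\item If $b\ge\delta$, put $\nu(a)\nu(b)$ items on a $G(\hat a)\times G(\hat b)$ base.
\item If $b<\delta\le a$, use a $G(\hat a)\times1$ base with $\nu(a)$ rows.
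Next-Fit fills each row to a length above $1-\delta$.
\item If $a<\delta$, use a $1\times1$ base, and take the longest run of items whose base
area is at most $(1-\delta)^2$. Next-Fit Decreasing Height packs such a set \cite{nfdh}.
\end{itemize}
The thickness of a plate is the height of its first item. In each plate except the last of a
family, items cover at least a $1-2\delta$ fraction of the base, and they are at least as tall
as the next plate. So their volume is at least $1-2\delta$ times that of the next plate.
The first plates of the families contribute $O(1)$.
\end{proof}

Let $d_\tau$ be the total volume of the plates of type $\tau$.

\subsection{Patterns and the Subroutine \finish}

\begin{definition}
A \emph{pattern} is a multiset of boxes that fits in one bin, with rotations. It consists of
any number of stand-ins, each labelled with its class and its index $k$, and at most six slabs
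whose thicknesses are grid values.
\end{definition}

There are $O(1)$ patterns, and we can list them, with their packings, in polynomial time.

\begin{definition}
A \emph{price vector} $y\ge0$ gives a price to each class and a price per unit volume $y_\tau$ to
each type $\tau$, such that every pattern has total price at most $1$.
We write $y_i$ for the price of the class of item $i$. Let $Y$ be the set of price vectors.
\end{definition}

A single stand-in is a pattern, and so is a single slab of thickness $1$.
Hence $Y$ is a polytope. It has $O(1)$ vertices, and $y_i\le1$ for all $y\in Y$.

\begin{lemma}\label{lem:finish}
There is a constant $c_0$ and a polynomial-time algorithm \finish{} that packs
$S\cup(I\setminus J)$, for any $S\subseteq J$, into at most
\[ (1+7\delta)\max_{y\in Y}\Big(y(S)+\sum_\tau y_\tau d_\tau\Big)+3\delta^4|J|+c_0 \]
bins.
\end{lemma}
\begin{proof}
Consider the LP that minimizes the number of patterns used, subject to providing a stand-in
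of the right class for every item of $S$, and slab volume at least $d_\tau$ for every type $\tau$.
By duality, its value is the maximum in the statement. Solve it and round every variable up,
which costs $O(1)$. Let $N'$ be the resulting number of bins.

Assign each item of $S$ to a different stand-in of its class. Fix a shape, with group size
$p$, and an index $k$. List the items of this shape that were assigned $k$th stand-ins, in the order
used for grouping. Give the first $p$ of them their own bins. Move every other item to the stand-in
of the item $p$ places before it. That item belongs to an earlier group, so its stand-in is
large enough. Over all shapes and indices, this opens $3\delta^4|J|+O(1)$ bins.

Fill the slabs of each type with plates of that type, using Next-Fit. If plates of a type
remain, then each slab of that type has less than $\delta$ of its thickness unused.
So the remaining plates have total thickness at most $6\delta N'$.
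Next-Fit stacks them in at most $7\delta N'+1$ more bins.
\end{proof}

For each vertex $y$ of $Y$, put the following vector in $W$:
\begin{equation}\label{eq:W}
w_i:=(1+7\delta)y_i,\qquad w_0:=(1+7\delta)\sum_\tau y_\tau d_\tau+3\delta^4|J|+c_0.
\end{equation}
Our algorithm runs \prna{} on these inputs, with $\Lambda:=2\delta^{-3}$ and $\eps:=10^{-4}$.

\section{Bounding the Cost of a Bin}\label{sec:analysis}

Fix any price vector $y\in Y$. Every pattern that we exhibit gives an inequality on $y$,
and we will combine such inequalities to bound the cost of an arbitrary bin. Define
\[ \lambda:=\frac14\max_\tau y_\tau,\qquad\kappa:=\frac83-\frac{7\lambda}6,\qquad
\eta:=1-\lambda-\frac\kappa4=\frac13-\frac{17\lambda}{24},\qquad\rho:=2.537. \]
Thus plates cost at most $4\lambda$ per unit volume. We will show that the big non-anchor items
in a bin cost at most $\kappa$ per unit of rounded volume, apart from a total excess of $\eta$.
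Both $\kappa$ and $\eta$ decrease as $\lambda$ grows.

\subsection{A Bound That Ignores Volume}

\begin{lemma}\label{lem:rho}
$y(C)\le\rho$ for every $C\in\Ccal$.
\end{lemma}
\begin{proof}
Fix a packing of $C$, and let $h_i$ be the height of item $i$ in it. Stretch each height to
$1/\nu(h_i)$. Call a sequence of items a chain if, in the original packing, the top of each is no
higher than the bottom of the next. Place each item at an elevation equal to the largest total
stretched height of a chain preceding it. This keeps the items disjoint.
By Theorem~\ref{thm:harmonic}, they now fit in a $1\times1\times T_\infty$ box.
Let $C(z)$ be the set of items whose interiors meet the horizontal plane at height $z$. Then
\[ y(C)=\int_0^{T_\infty}\sum_{i\in C(z)}\nu(h_i)y_i\,dz. \]
The bases of the items in $C(z)$ fit in a unit square. Apply Theorem~\ref{thm:jp} to $m$ copies
of this square. In each resulting square, erect a column of height $1$ over every rectangle.
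A column over a copy of $i$ holds $\nu(h_i)$ stand-ins of $i$. Indeed,
$\hat h_i\le1/\nu(h_i)$, one side of the base has been rounded up to a grid value, and the
other is at least the true side. So each square yields a pattern, and
\[ m\sum_{i\in C(z)}\nu(h_i)y_i\le(3/2+5\delta)m+O(1). \]
Letting $m\to\infty$ gives $y(C)\le(3/2+5\delta)T_\infty<\rho$.
\end{proof}

\subsection{The Price of Thin Items}

We need three arrangements of slabs. The third generalizes the one in the
Slothouber--Graatsma puzzle. Slabs of thickness $0$ are omitted.

\begin{lemma}\label{lem:arr}
Let $(A,B)$ be a type.
\begin{itemize}
\item \emph{(Corner.)} The following slabs have disjoint interiors:
\begin{align*}
&[0,A]\times[0,B]\times[0,r_0],\qquad[A,A+r_1]\times[0,B]\times[0,A],\\
&[0,A]\times[B,B+r_2]\times[0,B].
\end{align*}
\item \emph{(Pinwheel.)} For $r\le B$, four slabs of thickness $r$ fit in an
$A\times(B+r)\times(B+r)$ box.
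\item \emph{(Six-block.)} For $A\le s\le1$, three slabs of thickness $s-A$ and three of
thickness $s-B$ fit together in a cube of side $s$.
\end{itemize}
\end{lemma}
\begin{proof}
The first part is immediate. For the second, place four $B\times r$ rectangles cyclically along
the sides of a square of side $B+r$.

For the third, let $X:=[0,A]$, $X':=[A,s]$, $Z:=[s-B,s]$ and $Z':=[0,s-B]$. The pairs
$(X,X')$, $(Z,Z')$ and $(X',Z')$ have disjoint interiors. Take
\begin{align*}
&Z'\times Z\times X,&&X\times Z'\times Z,&&Z\times X\times Z',\\
&X'\times X\times Z,&&Z\times X'\times X,&&X\times Z\times X'.
\end{align*}
Any two of these boxes have one of the three pairs in some coordinate.
\end{proof}

Since $(A-\frac12)(B-\frac12)\ge0$ and $(1-A)(1-B)\ge0$, every type satisfies
\begin{equation}\label{eq:AB}
AB\ge\max\left(\tfrac12\left(p-\tfrac12\right),\,p-1\right),\qquad\text{where }p:=A+B.
\end{equation}

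\begin{lemma}\label{lem:lambda}
$\lambda\le1/3$. Consequently, $41/18\le\kappa\le8/3$ and $\eta>0$.
\end{lemma}
\begin{proof}
It suffices to fill volume $3/4$ with at most six slabs of any given type.
If $p\le3/2$, the six-block arrangement with $s=1$ fills
$3AB(2-p)\ge\frac32(p-\frac12)(2-p)\ge\frac34$.
If $p\ge3/2$, the corner arrangement with thicknesses $1$, $1-A$, $1-B$ fills
$AB(3-p)\ge(p-1)(3-p)\ge\frac34$.
\end{proof}

The next lemma is the trade-off mentioned in the introduction.

\begin{lemma}[Filling]\label{lem:fill}
Suppose some stand-ins fit in a box whose sides are grid values in $[1/2,1]$ and add up to
$\sigma$. Then their total price is at most $1-\lambda(3-\sigma)$.
\end{lemma}
\begin{proof}
Place the box as $\prod_{k=1}^3[0,1-r_k]$, where $1/2\ge r_1\ge r_2\ge r_3$.
Let $(A,B)$ be a type of price $4\lambda$. Let $r_2':=\min(r_2,1-B)$ and $r_3':=\min(r_3,1-A)$.
Add the slabs
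\begin{align*}
&[1-r_1,1]\times[0,B]\times[0,A],\qquad[0,B]\times[1-r_2',1]\times[0,A],\\
&[0,A]\times[0,B]\times[1-r_3',1].
\end{align*}
They overlap neither each other nor the box, so we get a pattern.
Write $A=(1+f)/2$ and $B=(1+f')/2$, with $f,f'\in(0,1]$.
Since $r_2,r_3\le1/2$, we have $r_2'\ge(1-f')r_2$ and $r_3'\ge(1-f)r_3$.
The slabs therefore have price
\begin{align*}
\lambda(1+f)(1+f')(r_1+r_2'+r_3')
&\ge\lambda\big((1+f+f')r_1+(1-f')r_2+(1-f)r_3\big)\\
&\ge\lambda(r_1+r_2+r_3)=\lambda(3-\sigma).\qedhere
\end{align*}
\end{proof}

\subsection{The Price of a Big Item}

Let $i$ be a big item that is not an anchor. From now on, write $c$ for the smallest side of its
shape, so $c\le1/2$. Apply $G$ to the other two sides of its shape, and call the results $A\ge B$.
Copies of the shape exactly fill an $A\times B\times c$ slab, which we call a \emph{tile}.
Each copy has room for a stand-in of $i$.

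\begin{definition}
The item $i$ is \emph{rigid} if $c>1/3$ and $B>1-c$.
\end{definition}

\begin{lemma}\label{lem:density}
If $i\in J\setminus H$ is not rigid, then $y_i\le\kappa\,\rvol(i)$.
\end{lemma}
\begin{proof}
Suppose $\ell$ tiles, of total volume $V:=\ell ABc$, fit in a box as in Lemma~\ref{lem:fill}. Then
\begin{equation}\label{eq:density}
\frac{y_i}{\rvol(i)}\le\frac{1-3\lambda+\lambda\sigma}{V}.
\end{equation}
The right side is at most $\kappa$ in each of two situations:
\begin{itemize}
\item[(a)] $V\ge9/20$, because $20/9<41/18$;
\item[(b)] $V\ge3/8$ and $\sigma\le5/2$, because $\frac83(1-\lambda/2)\le\kappa$.
\end{itemize}
Let $j:=\lfloor(1-A)/c\rfloor$ and $k:=\lfloor(1-B)/c\rfloor$. Then $j\le k$,
$A>1-(j+1)c$ and $B>1-(k+1)c$. Lemma~\ref{lem:arr} gives these arrangements of tiles:
\begin{center}
\begin{tabular}{llll}
arrangement&condition&$\ell$&$\sigma$\\\hline
corner&none&$\nu(c)+j+k$&$A+B+\ell c$\\
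pinwheel&$k\ge1$&$4$&$A+2B+2c$\\
small six-block ($s=A+c$)&$j\ge1$&$6$&$3A+3c$\\
full six-block ($s=1$)&none&$3j+3k$&$3$
\end{tabular}
\end{center}
In the first row, the box is $(A+jc)\times(B+kc)\times G(c)$. Any upright tile in it has height
at most $1-c<G(c)$, so it does not stick out.

For fixed $\ell$ and $c$, the right side of \eqref{eq:density} is non-increasing in $A$ and in $B$
in every row, since $1-3\lambda\ge0$. So we may check (b) after replacing $A$ and $B$ with
lower bounds. In the first row, the same applies to the quantity $\ell c$.

\emph{Case 1: $c\le1/5$.} Let $p:=A+B$. If $p\le11/10$, use the full six-block.
It has $\ell c\ge3(8/5-p)$. By \eqref{eq:AB},
$V\ge\frac32(p-\frac12)(\frac85-p)\ge\frac9{20}$, so (a) holds.

If $p\ge11/10$, use the corner, which has $\ell c\ge12/5-p$. Replacing $\ell c$ with this bound
gives $\sigma=12/5$ and $V=AB(12/5-p)$. By \eqref{eq:AB} and concavity, $V\ge0.39$ for
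$p\in[11/10,3/2]$ and $V\ge0.4$ for $p\in[3/2,2]$. So (b) holds.

\emph{Case 2: $c>1/5$.} Now $k\le2$. If $k=2$, then $\nu(c)=4$. For $j=0$, the corner has
$V\ge3c(1-c)\ge12/25$. For $j\ge1$, the full six-block has $V\ge9c/4\ge9/20$.
If $j=k=1$ and $c>1/3$, the full six-block has $V\ge1/2$. So (a) holds in these cases.

If $j=k=0$, then $c\le1/3$, since $i$ is not rigid. The following table covers all the
remaining possibilities. It lists lower bounds on $A$ and $B$, and the values of $V$ and $\sigma$
at those bounds.
\begin{center}\small
\begin{tabular}{llllll}
$(j,k)$&range of $c$&arrangement&$A,\ B$&$V$&$\sigma$\\\hline
$(0,0)$&$(1/5,1/4]$&corner&$1-c,\ 1-c$&$4c(1-c)^2$&$2+2c$\\
$(0,0)$&$(1/4,1/3]$&corner&$1-c,\ 1-c$&$3c(1-c)^2$&$2+c$\\
$(0,1)$&$(1/5,1/4]$&corner&$1-c,\ 1-2c$&$5c(1-c)(1-2c)$&$2+2c$\\
$(0,1)$&$(1/4,1/2]$&pinwheel&$1-c,\ 1/2$&$2c(1-c)$&$2+c$\\
$(1,1)$&$(1/5,1/4]$&small six-block&$1-2c,\ 1-2c$&$6c(1-2c)^2$&$3-3c$\\
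$(1,1)$&$(1/4,1/3]$&small six-block&$1/2,\ 1/2$&$3c/2$&$3/2+3c$
\end{tabular}
\end{center}
In every row, $V\ge3/8$ and $\sigma\le5/2$ throughout the range of $c$. So (b) holds.
\end{proof}

\subsection{Rigid Items}

For a rigid item $i$, write $A_i\times B_i\times c_i$ for its tile.
Two tiles contain $N_i\in\{2,4,8\}$ copies of its shape, where $N_i$ is the product of $\nu$ over
the three sides of $i$. Their volume and price are
\[ V_i:=2A_iB_ic_i=N_i\rvol(i)\qquad\text{and}\qquad\pi_i:=N_iy_i. \]
Since $A_i\ge B_i>1-c_i$ and $1/3<c_i\le1/2$,
\begin{equation}\label{eq:V}
V_i\ge2c_i(1-c_i)^2\ge\tfrac14\qquad\text{and}\qquad V_i\ge2c_i(1-c_i)A_i\ge\tfrac49A_i.
\end{equation}
Call a rigid item \emph{expensive} if $\pi_i>\kappa V_i$.

\begin{lemma}\label{lem:rigid}
Every rigid item satisfies $y_i\le\kappa\,\rvol(i)+\eta/N_i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fill},
\[ \pi_i-\kappa V_i\le1-\lambda(3-A_i-B_i-2c_i)-2\kappa A_iB_ic_i. \]
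For $A_i,B_i\ge1/2$, the right side decreases in both, since $\kappa c_i>1/3\ge\lambda$.
Replacing both with $1-c_i$ bounds it by $1-\lambda-\kappa/4=\eta$. Divide by $N_i$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $i$ and $j$ be expensive. If a side $s$ of $i$ and a side $s'$ of $j$ satisfy
$s+s'\le1$, then $s,s'\le1/2$. Here $s$ and $s'$ are the true, unrounded sides.
\end{lemma}
\begin{proof}
Suppose $s>1/2$. Then $\nu(s)=1$ and $\nu(s')=2$.
Take the stand-in of $i$ in which $s$ is rounded down, and form a layer of $N_i$ copies that has
thickness at most $s$. The other two sides of the layer are two of $A_i,B_i,2c_i$, so one
of them is at most $A_i$. Similarly, $N_j/2$ stand-ins of $j$ form a layer of thickness at most $s'$
that has another side at most $A_j$.

Let $m:=\max(A_i,A_j,9/16)$. After a rotation, the two layers fit together in a
$1\times1\times m$ box. By Lemma~\ref{lem:fill},
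\[ \pi_i+\pi_j/2\le1-\lambda(1-m). \]
By \eqref{eq:V}, $V_i+V_j/2\ge\frac38+\frac29(m-\frac9{16})$, whichever term attains $m$.
Since both items are expensive and $2\kappa/9\ge\lambda$,
\[ \pi_i+\pi_j/2>\kappa(V_i+V_j/2)\ge1-\tfrac7{16}\lambda+\lambda\left(m-\tfrac9{16}\right)
=1-\lambda(1-m). \]
This is a contradiction. The case $s'>1/2$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:count}
The expensive items of a configuration satisfy $\sum_i1/N_i\le1$.
If the configuration has an anchor, they satisfy $\sum_i1/N_i\le7/8$.
\end{lemma}
\begin{proof}
Fix a packing. All sides of an expensive item or an anchor $i$ exceed $1/3$. So we can choose a
point $P(i)\in\{1/3,2/3\}^3$ in its interior. For expensive $i$, let $Q(i)$ be the set of
points of $\{1/3,2/3\}^3$ that agree with $P(i)$ on every axis along which the side of $i$
is at most $1/2$. Then $|Q(i)|=8/N_i$.

Two expensive items $i$ and $j$ are separated along some axis, so $P(i)$ and $P(j)$ differ
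on that axis. By Lemma~\ref{lem:pair}, both items have side at most $1/2$ along it.
Hence $Q(i)\cap Q(j)=\emptyset$.

An anchor $i_0$ is also separated from $i$ along some axis, and there the side of $i$ is less
than $1/2$. Hence $P(i_0)\notin Q(i)$. Counting points proves both claims.
\end{proof}

\subsection{Choosing the Sampling Rate}

\begin{lemma}\label{lem:bin}
Suppose one bin holds the set $C$ of big items and thin items of total volume $u$. Then
\[ \cost_y(C)+4\lambda u\le1.9843+11\delta. \]
\end{lemma}
\begin{proof}
Let $\beta:=y(C\setminus H)$ and $\Gamma:=\cost_y(C)+4\lambda u-11\delta$. Define
\[ M:=\kappa+\eta=3-\frac{15\lambda}8,\qquad
q:=\frac{4\lambda}\kappa=\frac{24\lambda}{16-7\lambda}\le\frac{24}{41}. \]
We have $\rvol(C)+u\le(1+\delta)^3\le1+4\delta$ and $4\kappa\le11$.

\emph{Case 1: $C$ has no anchor.}
Lemmas~\ref{lem:density}, \ref{lem:rigid} and \ref{lem:count} give
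$\beta\le\kappa(1-u)+\eta+11\delta$. So $4\lambda u=q\kappa u\le q(M-\beta)+11\delta$, and
\[ \Gamma\le t+qM+(e^{-t}-q)\beta\qquad\text{for all }t\ge0. \]
If $q\le1/\rho$, choose $t=\ln\rho$. By Lemma~\ref{lem:rho}, $\beta\le\rho$. Hence
\begin{align*}
\Gamma&\le1+\ln\rho+q(M-\rho)=1+\ln\rho+\frac{4\lambda(0.463-15\lambda/8)}\kappa\\
&\le1.931+\frac{0.463^2}{15/8}\cdot\frac{18}{41}<1.982.
\end{align*}
If $q>1/\rho$, choose $t=-\ln q$. Since $q\le72\lambda/41\le15\lambda/8$, we have $M\le3-q$.
So $\Gamma\le-\ln q+3q-q^2$. This function is convex on $[1/\rho,24/41]$, and it is less than
$1.96$ at both ends.

\emph{Case 2: $C$ has an anchor.} Let its shape be $(s_1,s_2,s_3)$.
By Lemma~\ref{lem:fill}, its price is at most $1-\lambda(3-s_1-s_2-s_3)$.
Lemmas~\ref{lem:density}, \ref{lem:rigid} and \ref{lem:count} now give
\[ \beta\le\kappa(1-s_1s_2s_3-u)+\tfrac78\eta+11\delta. \]
Choose $t\in[0,1]$ with $e^{-t}=\max(q,1/e)$. Then $e^{-t}\kappa\ge4\lambda$, so the terms in $u$
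have a non-positive sum. Therefore,
\[ \Gamma\le1-(1-t)\lambda(3-s_1-s_2-s_3)+e^{-t}\left(\kappa(1-s_1s_2s_3)+\tfrac78\eta\right). \]
On $[1/2,1]^3$, each partial derivative of the right side is at most
$\lambda-e^{-t}\kappa/4\le0$. Setting $s_1=s_2=s_3=1/2$ gives
\[ \Gamma\le1-\tfrac32\lambda(1-t)+\tfrac78e^{-t}M. \]
If $q\le1/e$, then $t=1$ and $\Gamma\le1+21/(8e)<1.97$. Otherwise, $\Gamma\le\Phi(\lambda)$, where
\[ \Phi(\lambda):=1-\tfrac32\lambda(1+\ln q)+\tfrac78(4\lambda+q\eta), \]
with $q$ and $\eta$ viewed as functions of $\lambda$. On $(0,1/3]$, we have
\[ 1+\ln q\le q\le\frac{24}{41},\qquad\frac{\lambda q'}q=\frac{16}{16-7\lambda}\le\frac{48}{41},
\qquad(q\eta)'\ge q\eta'\ge-\frac{17}{41}. \]
So $\Phi'\ge-\frac32\cdot\frac{72}{41}+\frac78(4-\frac{17}{41})>0$, and
\[ \Gamma\le\Phi(1/3)=\frac12+\frac12\ln\frac{41}{24}+\frac{399}{328}<1.9843.\qedhere \]
\end{proof}

\textbf{Theorem~\ref{thm:3d}.} \emph{There is a deterministic polynomial-time algorithm for 3D
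bin-packing with rotations that uses at most $1.985\opt+O(1)$ bins.}
\begin{proof}
The algorithm of Section~\ref{sec:alg} is deterministic and runs in polynomial time.
Let the $j$th bin of an optimal packing hold the big items $C_j$ and thin items of volume $u_j$.

Every $w\in\conv(W)$ arises from some $y\in Y$ through \eqref{eq:W}.
Let $\lambda$ be defined from this $y$. By Lemma~\ref{lem:plates} and $|J|\le\delta^{-3}\opt$,
\[ w_0\le(1+10\delta)\sum_j4\lambda u_j+3\delta\opt+O(1). \]
Also, $\cost_w(C_j)\le(1+7\delta)\cost_y(C_j)$. So Lemma~\ref{lem:bin} gives
\begin{align*}
w_0+\sum_j\cost_w(C_j)&\le\big((1+10\delta)(1.9843+11\delta)+3\delta\big)\opt+O(1)\\
&\le1.9844\opt+O(1).
\end{align*}
By Theorem~\ref{thm:prna} with $\eps=10^{-4}$, the algorithm uses at most $1.985\opt+O(1)$ bins.
\end{proof}

\section{Future Work}\label{sec:future}

Theorem~\ref{thm:3d} needs cubical bins and all six orientations. We do not know whether a
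ratio below $2$ is possible without rotations. Theorem~\ref{thm:prna} and
Lemma~\ref{lem:rho} carry over to that setting, but Lemmas~\ref{lem:lambda} and~\ref{lem:fill}
do not: plates with two sides just above $1/2$ then fill only about a quarter of a bin.

We did not optimize the constant $1.985$. The algorithm uses all patterns, while the
analysis uses only a few families of them. Additional patterns may prove a better ratio for the
same algorithm.

Finally, the degree of the running time and the additive term are very large constants, because we
enumerate all configurations of big items and all patterns.
It would be useful to obtain a ratio below $2$ with a practical algorithm.

\end{document}
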